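# Necessary and Sufficient Conditions for Horizon-Free Dynamic Regret in Distributed Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of agents that minimizes a changing sum of convex losses can achieve dynamic regret with no explicit dependence on the horizon, provided that its step sizes are small enough. We determine exactly when this guarantee holds for all condition numbers. For a general class of linear distributed methods on fixed or periodic networks, we prove a dichotomy. If the method satisfies one explicit passivity inequality, its regret is horizon-free, even without strong convexity. Otherwise, its regret grows exponentially on four-dimensional quadratic losses whose minimizer stops moving. For gradient tracking, this gives the exact step-size threshold on every fixed undirected network. It also gives the sharp powers $1$, $3/2$ and $2$ of the spectral gap for uncoordinated step sizes, for directed or switching networks, and for weights that are not lazy. Finally, we show that no exact linear time-invariant method can be horizon-free on all directed networks without being tuned to the network.

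## I. INTRODUCTION

In distributed optimization, agents that each hold one term of an objective minimize the sum by exchanging messages with their neighbors. Many applications, such as following targets with a sensor network, are online, in that the terms change while the algorithm runs.

Performance is then measured by regret. Static regret compares the agents with one fixed decision, and dynamic regret compares them with the moving minimizer. Early distributed bounds on dynamic regret grow with the horizon $T$ even when the minimizer is at rest [3], although a centralized learner avoids this for smooth, strongly convex losses [4]. Zhang, Ravier, Zavlanos and Tarokh [1] removed the horizon by means of gradient tracking. Their bound is $O(1+\mathcal P_T+\mathcal V_T)$, where $\mathcal P_T$ and $\mathcal V_T$ are the path-lengths of the minimizers and of the gradients. It was later sharpened so that gradients are compared only at the minimizers [2], and extended to other methods through semidefinite certificates [5]. With a growing number of exchanges per round, $\mathcal V_T$ can be dropped [6].

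These results give sufficient conditions, which can be far from what works. The explicit step size in [1] shrinks with the spectral gap and with the inverse condition number. In the experiment of [1] it equals $0.003$, yet the step size $1/(2L)$, where $L$ is the smoothness constant, tracks better. For unequal step sizes, [1] gives no explicit range, and directed networks are left to a remark.

In this paper we give a condition that is both necessary and sufficient. Call a method *safe* if it has a horizon-free bound of this kind for every condition number. We show that a periodic linear method that ignores no gradient is safe exactly when it is *passive*, which is a static regret inequality for linear losses. The table lists the consequences for the algorithm of [1]. Here $\gamma$ is the spectral gap, and the last four rows are worst cases over networks as $\gamma\to0$.

| Doubly stochastic weights | Step sizes | Largest safe $\alpha L$ |
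|---|---|---|
| fixed, symmetric, $\lambda_{\min}\ge-1/3$ | all equal to $\alpha$ | exactly $2$ |
| fixed, symmetric, $\lambda_{\min}=-s<-1/3$ | all equal to $\alpha$ | exactly $\frac{8(1+s)(1-s)^2}{s(3-s)^2}$ |
| fixed, symmetric, lazy | arbitrary in $(0,\alpha]$ | $\Theta(\gamma)$ |
| lazy, directed or switching | all equal to $\alpha$ | $\Theta(\gamma^{3/2})$ |
| arbitrary | all equal to $\alpha$ | $\Theta(\gamma^2)$ |
| symmetric, lazy, switching | arbitrary in $(0,\alpha]$ | $0$ |

The condition also yields an impossibility result. A linear time-invariant method that is stable on all directed networks, without being tuned to them, has essentially the bias of distributed gradient descent.

For static losses, the classical analyses of gradient tracking use step sizes of order $\gamma^2$ [7], [8]. Better dependence on fixed undirected networks is known [10]–[12], including network-independent step sizes for NIDS [10] and for variants of gradient tracking [11]. Sufficient conditions for uncoordinated step sizes appear in [9], [14], [15]. Recent work on stochastic gradient tracking studies negative eigenvalues [13] and switching networks [16], [17].

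Our sufficiency proof follows the dissipativity approach to optimization algorithms [18]–[20]. In robust control, a frequency test with free diagonal multipliers is known to be necessary against time-varying dynamic perturbations, and the proof superposes several frequencies [21], [22]. We borrow that idea, together with the use of rotating examples from [23], [24]. The new step is that the consensus mode lets the losses move slack between agents at no cost. As a result, no free multiplier remains and four dimensions suffice. The impossibility proof uses a form of Julia's lemma for the bidisc [25].

Section II states the problem and the assumptions. Section III proves the dichotomy. Section IV derives the step-size thresholds, and Section V proves the impossibility result. Section VI works through examples, and Section VII concludes.

## II. Review and Preliminaries

At time $t\ge0$, agent $i\in\{1,\dots,n\}$ plays $x_{i,t}\in\mathbb R^d$ and observes $g_{i,t}=\nabla f_{i,t}(x_{i,t})$. We stack these as the rows of $x_t$ and $g_t$, and use the Frobenius norm. Matrices that act across agents carry the spectral norm. We write $J=\mathbf 1\mathbf 1^T/n$, $\Pi=I-J$ and $\operatorname{He}M=(M+M^*)/2$. Fix $L_1,\dots,L_n>0$ and let $\Lambda=\operatorname{diag}(1/L_i)$.

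**Assumption II.1.** For some $\epsilon\in(0,1)$, every $f_{i,t}$ is convex and $(1-\epsilon)L_i$-smooth. Every $f_t=\sum_if_{i,t}$ has a minimizer $x_t^*$.

The margin $\epsilon$ only serves to make our thresholds closed. The dynamic regret and the tracking error are
$$R_T^d=\frac1n\sum_{i=1}^n\sum_{t=0}^T\big(f_t(x_{i,t})-f_t(x_t^*)\big),\qquad \mathcal E_T=\sum_{t=0}^T\|\tilde x_t\|,\qquad \tilde x_t=x_t-\mathbf 1x_t^*.$$
In [1], the regret is bounded by a Lipschitz constant times the tracking error. A strongly convex function is not globally Lipschitz, so we bound the two quantities separately.

Let $g_t^*$ have rows $\nabla f_{i,t}(x_t^*)$, so that $\mathbf 1^Tg_t^*=0$. Following [2], we define
$$\mathcal P_T=\sum_{t=1}^T\|x_t^*-x_{t-1}^*\|,\qquad \mathcal V_T=\sum_{t=1}^T\|g_t^*-g_{t-1}^*\|.$$
Up to a constant factor, $\mathcal V_T$ is at most $\mathcal P_T$ plus the sup-norm gradient path-length of [1]. We put $\delta_0=\|x_0\|+\|x_0^*\|+\|g_0^*\|$ and $\delta_t=\|x_t^*-x_{t-1}^*\|+\|g_t^*-g_{t-1}^*\|$ for $t\ge1$. Their sum is
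$$\Delta_T=\sum_{t=0}^T\delta_t=\delta_0+\mathcal P_T+\mathcal V_T.$$

**Lemma II.2.** Let Assumption II.1 hold and put $u_t=g_t-g_t^*$. For all $w\in\mathbb R^d$,
$$\|u_{i,t}\|^2\le(1-\epsilon)L_i\langle u_{i,t},\tilde x_{i,t}\rangle,\tag{1}$$
$$f_t(x_t^*+w)-f_t(x_t^*)\le\tfrac32\langle u_t,\tilde x_t\rangle+\max_iL_i\,\|\tilde x_t-\mathbf 1w\|^2.\tag{2}$$

*Proof.* Inequality (1) is the co-coercivity of the gradient. The left side of (2) equals $\sum_iB_i(w)$, where $B_i(w)=f_{i,t}(x_t^*+w)-f_{i,t}(x_t^*)-\langle g^*_{i,t},w\rangle$. We have $\nabla B_i(\tilde x_{i,t})=u_{i,t}$. Convexity gives $B_i(\tilde x_{i,t})\le\langle u_{i,t},\tilde x_{i,t}\rangle$. Smoothness gives $B_i(w)\le B_i(\tilde x_{i,t})+\|u_{i,t}\|^2/(2L_i)+L_i\|w-\tilde x_{i,t}\|^2$. Now apply (1) and sum over $i$. ∎

A *linear method* is a rule
$$x_t=F_tx_0-(Gg)_t,\qquad (Gg)_t=\sum_{0\le s<t}G_{t,s}g_s,\tag{3}$$
whose real $n\times n$ matrices do not depend on the losses. It is *periodic* if $G_{t+m,s+m}=G_{t,s}$ for some $m\ge1$, and *time-invariant* if this holds with $m=1$.

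**Assumption II.3.** There are constants $K>0$ and $\rho\in(0,1)$, and vectors $\pi,a_s,b_s\in\mathbb R^n$, with the following properties.

(a) We have $\|F_t-\mathbf 1\pi^T\|\le K\rho^t$, $\|a_s\|\le K$ and $\mathbf 1^Ta_s\ge1/K$. For $t>s$, the matrix $E_{t,s}=G_{t,s}-\mathbf 1a_s^T$ satisfies $\|E_{t,s}\|\le K\rho^{t-s}$.

(b) For $t\ge s$, we have $\big\|\sum_{r=s}^{t-1}G_{t,r}\Pi-\mathbf 1b_s^T\big\|\le K\rho^{t-s}$.

Part (a) says that a single gradient $g_{i,s}$ eventually moves every agent by the same amount $-a_{i,s}g_{i,s}$. We call $a_{i,s}$ its *influence*. Part (b) says that the method is *exact*: constant local gradients that sum to zero cause no lasting disagreement.

A method is *safe* if, for all $\epsilon$ and all $\mu>0$, there is a constant $C$ such that $\mathcal E_T\le C\Delta_T$ whenever Assumption II.1 holds and every $f_t$ is $\mu$-strongly convex. In our upper bounds, $C$ may depend on the method, on the $L_i$, on $\epsilon$, and on $\mu$ when strong convexity is assumed. It never depends on $T$, $d$, $x_0$ or the particular losses.

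**Assumption II.4.** The weight matrices $W_t$ and $\widetilde W_t$ satisfy one of the following.

(i) $W_t=\widetilde W_t$ is doubly stochastic, and $\|W_t-J\|\le\sigma<1$ for all $t$.

(ii) $W_t=W$ is row stochastic, $\widetilde W_t=\widetilde W$ is column stochastic, and both are primitive.

In case (i) we write $\gamma=1-\sigma$, taking $\sigma=\|W-J\|$ for a fixed network. We call $W$ *lazy* if $\|2W-I\|\le1$. This holds if $W$ is doubly stochastic with diagonal entries at least $1/2$. For a symmetric stochastic matrix it is equivalent to $W\succeq0$.

## III. Algorithm and Performance Analysis

Our main example is the algorithm of [1], with the general weights of [7], [9]. Let $\alpha_i\ge0$ be step sizes with mean $\bar\alpha>0$, and let $A=\operatorname{diag}(\alpha_i)$.

**Algorithm 1 (online gradient tracking).** Set $y_0=g_0$ and iterate
$$x_{t+1}=W_t(x_t-Ay_t),\qquad y_{t+1}=\widetilde W_ty_t+g_{t+1}-g_t.$$

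**Lemma III.1.** Under Assumption II.4, Algorithm 1 satisfies Assumption II.3, and in case (i) any $\rho\in(\sigma,1)$ can be used. In case (i) with $A=\alpha I$, all influences equal $\alpha/n$. On a fixed network, all influences are equal and positive, and
$$\hat G(z):=\sum_{k\ge1}G_{k,0}z^{-k}=(z-1)(zI-W)^{-1}WA(zI-\widetilde W)^{-1}.\tag{4}$$

*Proof.* Let $\pi$ be the common stationary distribution of the $W_t$. Products of the $W_t$ converge geometrically to $\mathbf 1\pi^T$. Products of the $\widetilde W_t$ shrink zero-sum vectors geometrically.

Consider an input that is either a single impulse at time $s$, or a constant zero-sum vector from time $s$ on. In both cases $\mathbf 1^Ty_{s+1}=0$ and $y_{t+1}=\widetilde W_ty_t$ for $t>s$. Hence $y_t$ decays geometrically, and $x_t$ converges geometrically to $\mathbf 1\pi^T(x_0-A\sum_ty_t)$. In case (i), the error after $k$ steps is $O((k+1)\sigma^{k-1})$. This gives the required decay bounds. For an impulse it also gives
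$$a_s^Tg_s=\pi^TA\sum_ty_t.\tag{5}$$

On a fixed network, the sum telescopes to $\lim_k\widetilde W^kg_s=v\mathbf 1^Tg_s$, where $v>0$ is the Perron vector of $\widetilde W$. Thus $a_s=(\pi^TAv)\mathbf 1$. In case (i) we have $\pi=\mathbf 1/n$, and the impulse $g_s=\mathbf 1$ gives $y_{s+1}=0$. Thus $\mathbf 1^Ta_s=\bar\alpha$. If also $A=\alpha I$, then (5) equals $(\alpha/n)\mathbf 1^Tg_s$. Formula (4) is the $z$-transform of the two updates. ∎

Let $D_t=\operatorname{diag}(a_t)$. We call a linear method *passive* if every finitely supported sequence $g_t\in\mathbb R^n$ satisfies
$$\mathcal Q(g):=\sum_t\big\langle D_tg_t,\,(Gg)_t+\Lambda g_t\big\rangle\ge0.\tag{6}$$
The inequality then holds for vector-valued sequences as well, coordinate by coordinate. With equal influences and $x_0=0$, it reads $\sum_{i,t}g_{i,t}x_{i,t}\le\sum_{i,t}g_{i,t}^2/L_i$. This is a static regret bound against the starting point for linear losses.

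**Lemma III.2.** Let Assumption II.3(a) hold, and define
$$\mathcal Q_0(g)=\sum_t\Big(\big\langle D_tg_t,(Eg)_t+\Lambda g_t\big\rangle-\tfrac12(a_t^Tg_t)^2\Big).$$
The method is passive if and only if $\mathcal Q_0\ge0$. If it is not passive, then (6) fails for some $g$ with $\sum_ta_t^Tg_t=0$. A time-invariant method with equal influences is passive if and only if
$$\operatorname{He}\hat G(z)+\Lambda\succeq0\qquad\text{for all }|z|=1,\ z\ne1.\tag{7}$$

*Proof.* Substituting $G_{t,s}=\mathbf 1a_s^T+E_{t,s}$ gives $\mathcal Q(g)=\frac12(\sum_ta_t^Tg_t)^2+\mathcal Q_0(g)$. The form $\mathcal Q_0$ is continuous on $\ell_2$. Given $g$, append $k$ multiples of $\mathbf 1$, each of size $O(1/k)$, so that the new sequence $g^k$ has $\sum_ta_t^Tg^k_t=0$. Then $g^k\to g$ in $\ell_2$, and
$$\mathcal Q(g^k)=\mathcal Q_0(g^k)\to\mathcal Q_0(g)\le\mathcal Q(g).$$
This proves the first two claims.

Suppose the method is time-invariant with $a_t=a\mathbf 1$. Then $\mathcal Q_0/a$ is a Toeplitz form with continuous symbol $\operatorname{He}\hat E(z)+\Lambda-\frac a2\mathbf 1\mathbf 1^T$. This is the matrix in (7), because $\hat G(z)=\hat E(z)+a\mathbf 1\mathbf 1^T/(z-1)$ and $\operatorname{Re}\frac1{z-1}=-\frac12$ on the unit circle. ∎

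We next separate the common motion of the agents from the transients. For $1\le\theta\le\rho^{-1/2}$, write
$$N(v)=\sum_{t=0}^T\theta^{2t}\|v_t\|^2,\qquad p_t=a_t^Tu_t,\qquad \Sigma=\sum_{t=0}^T\theta^{2t}\langle D_tu_t,\tilde x_t\rangle.$$

**Lemma III.3.** Under Assumptions II.1 and II.3, there are sequences $w_t$, $h_t$ and $e_t$ such that
$$\tilde x_t=\mathbf 1w_t+e_t-(Eu)_t,\qquad w_0=h_0,\qquad w_{t+1}=w_t-p_t+h_{t+1}.\tag{8}$$
They satisfy $\|h_t\|\le C\delta_t$, $N(e)\le CN(\delta)$ and $N(Eu)\le CN(u)$, with $C$ independent of $\theta$. Moreover,
$$\Sigma+\tfrac12\|w_T-p_T\|^2\le\frac{\theta^2-1}2N(w)+\sum_{t=0}^T\theta^{2t}\Big(\|w_t\|\|h_t\|+\tfrac12\|p_t\|^2+\langle D_tu_t,e_t-(Eu)_t\rangle\Big).\tag{9}$$

*Proof.* Set $g^*_{-1}=0$ and
$$w_t=\pi^Tx_0-x_t^*-\sum_{s\le t}b_s^T(g_s^*-g_{s-1}^*)-\sum_{s<t}p_s.$$
Insert $g=u+g^*$ in (3), and write $g_r^*$ as the sum of its increments. The increments have zero sum over the agents, so Assumption II.3(b) applies to each of them. We obtain (8) with $\|h_t\|\le C\delta_t$ and $\|e_t\|\le C\sum_{s\le t}\rho^{t-s}\delta_s$. The bounds on $N(e)$ and $N(Eu)$ follow from Young's convolution inequality, since $\theta\rho\le\sqrt\rho$.

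By (8),
$$\langle D_tu_t,\tilde x_t\rangle=\tfrac12\|w_t\|^2-\tfrac12\|w_t-p_t\|^2+\tfrac12\|p_t\|^2+\langle D_tu_t,e_t-(Eu)_t\rangle.$$
Multiply by $\theta^{2t}$ and sum. Inequality (9) follows from $w_{t-1}-p_{t-1}=w_t-h_t$, from $w_0=h_0$, and from
$$\|w_t\|^2-\theta^{-2}\|w_t-h_t\|^2\le(\theta^2-1)\|w_t\|^2+2\|w_t\|\|h_t\|.\qquad∎$$

**Lemma III.4.** Let Assumptions II.1 and II.3 hold. Suppose that the method is passive and $\inf_{i,t}a_{i,t}>0$. Then $R_T^d\le C\Delta_T^2$. If every $f_t$ is also $\mu$-strongly convex, there is a constant $\theta>1$ such that
$$\|\tilde x_T\|^2\le C\sum_{t=0}^T\theta^{-2(T-t)}\delta_t^2\qquad\text{for all }T.\tag{10}$$

*Proof.* By (1), $N(u)\le C\Sigma$. Apply $\mathcal Q_0\ge0$ to the sequence $\theta^tu_t$, truncated after time $T$. The operator with kernel $(\theta^{t-s}-1)E_{t,s}$ has norm at most $C(\theta-1)$ on $\ell_2$. Using (1) again, we get
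$$\sum_{t=0}^T\theta^{2t}\Big(\tfrac12\|p_t\|^2-\langle D_tu_t,(Eu)_t\rangle\Big)\le(1-\epsilon)\Sigma+C(\theta-1)\Sigma.$$
We also have $\sum_t\theta^{2t}\langle D_tu_t,e_t\rangle\le\frac\epsilon2\Sigma+CN(\delta)$. Hence (9) becomes
$$\frac\epsilon2\Sigma+\tfrac12\|w_T-p_T\|^2\le C(\theta-1)\big(\Sigma+N(w)\big)+\sum_{t=0}^T\theta^{2t}\|w_t\|\|h_t\|+CN(\delta).\tag{11}$$

First take $\theta=1$, and let $M=\max_{t\le T}\|w_t\|$. The right side of (11) is at most $C(M\Delta_T+\Delta_T^2)$. Applying this at all earlier horizons and using (8) gives $M^2\le C(M\Delta_T+\Delta_T^2)$. Therefore $M\le C\Delta_T$ and $\Sigma\le C\Delta_T^2$. Inequality (2) with $w=\tilde x_{i,t}$ gives $R_T^d\le C(\Sigma+N(\Pi x))$. Since $\Pi x_t=\Pi(e_t-(Eu)_t)$, the first claim follows.

Under strong convexity, (2) with $w=w_t$ gives $N(w)\le C(\Sigma+N(\delta))$. Then (11) and the Cauchy–Schwarz inequality yield
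$$\frac\epsilon2\Sigma\le C(\theta-1)\Sigma+C\sqrt{\Sigma\,N(\delta)}+CN(\delta),$$
with $C$ independent of $\theta$. Choose $\theta>1$ such that $C(\theta-1)\le\epsilon/4$. Then $\Sigma\le CN(\delta)$, and (8) gives $\theta^{2T}\|\tilde x_T\|^2\le N(\tilde x)\le CN(\delta)$. ∎

We turn to the converse. A violation of (6) gives a signal that respects smoothness and convexity only on average. Actual losses must respect them for every agent at every time. The second step of the next proof closes this gap.

**Lemma III.5.** Let Assumption II.3(a) hold, and suppose that the method is periodic and not passive. Let $d=4$ and fix any $x_0$. Then there are $\mu,c>0$, $r>1$, a time $t_0$, and $\mu$-strongly convex quadratic losses satisfying Assumption II.1, with the following property. For all $t\ge t_0$ and all $i$, the loss $f_{i,t}$ is minimized at the origin, and $\|x_{i,t}\|\ge cr^t$.

*Proof.* Let $m$ be the period, and extend $G$ and $a$ periodically to negative times. We index the entries of an $m$-periodic sequence $v_t\in\mathbb C^n$ by pairs $j=(i,t\bmod m)$. For $|z|>1$, define
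$$(\hat G(z)v)_t=\sum_{k\ge1}z^{-k}G_{t,t-k}v_{t-k}=\sum_{k\ge1}z^{-k}E_{t,t-k}v_{t-k}+\frac{\mathbf 1}{1-z^{-m}}\sum_{k=1}^mz^{-k}a_{t-k}^Tv_{t-k}.\tag{12}$$
The last expression is continuous on $\{|z|\ge1,\ z^m\ne1\}$. Define the *slack* at $j=(i,t\bmod m)$ by
$$s_j(z,v)=-\operatorname{Re}\big[\overline{v_j}\,(\hat G(z)v)_j\big]-|v_j|^2/L_i.$$

*Step 1: a mode with positive total slack.* By Lemma III.2, there is a finitely supported $g$ with $\mathcal Q(g)<0$ and $\sum_ta_t^Tg_t=0$. The second property makes $Gg$ decay geometrically. Consider the transform $v_t(z)=\sum_{s\equiv t\ (\mathrm{mod}\ m)}z^{-s}g_s$. The same transform of $Gg$ equals $\hat G(z)v(z)$ for $|z|>1$, and by continuity also for $|z|=1$, $z^m\ne1$. Parseval's identity gives
$$-\mathcal Q(g)=\frac1{2\pi}\int_0^{2\pi}\sum_ja_j\,s_j\big(e^{\mathrm i\omega},v(e^{\mathrm i\omega})\big)\,d\omega.$$
So there are $z_0$ and $v^0$ with $|z_0|=1$, $z_0^m\ne1$ and $\sum_ja_js_j(z_0,v^0)>0$.

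*Step 2: a slow mode that redistributes the slack.* Put
$$\bar a=\frac1m\sum_ja_j>0,\qquad \eta=\frac{\sum_ja_js_j(z_0,v^0)}{m\bar a}>0,\qquad \beta_j=\eta-s_j(z_0,v^0).$$
Then $\sum_ja_j\beta_j=0$. For small $\omega>0$, let
$$z_1=e^{\mathrm i\omega},\qquad v^1_j=\sqrt{\omega/\bar a}\,(1+\mathrm i\beta_j).$$
By (12), every entry of $\hat G(z_1)v^1$ equals
$$\frac1{\mathrm im\omega}\sum_ja_jv_j^1+O(\sqrt\omega)=-\mathrm i\sqrt{\bar a/\omega}+O(\sqrt\omega).$$
Thus $s_j(z_1,v^1)=\beta_j+O(\omega)$. Fix $\omega$ so small that $s_j(z_0,v^0)+s_j(z_1,v^1)>\eta/2$ for every $j$. By continuity, there is $r>1$ such that
$$s_j(rz_0,v^0)+s_j(rz_1,v^1)>\eta/2\qquad\text{for every }j.\tag{13}$$

*Step 3: the losses.* Identify $\mathbb R^4$ with $\mathbb C^2$, and feed the method the inputs
$$g_t=\big((rz_0)^tv^0_t,\ (rz_1)^tv^1_t\big),\qquad t\ge0.$$
The term $F_tx_0$ is bounded. The contribution that negative times would have made to (3) is bounded too, since $r>1$. Therefore
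$$x_t=-\big((rz_0)^t(\hat G(rz_0)v^0)_t,\ (rz_1)^t(\hat G(rz_1)v^1)_t\big)+O(1).$$
Both $g_t$ and $x_t$ are $O(r^t)$. By (13), there is $t_0$ such that
$$\langle g_{i,t},x_{i,t}\rangle-\|g_{i,t}\|^2/L_i\ge\eta r^{2t}/4\qquad\text{for all }i\text{ and all }t\ge t_0.$$
In particular, $\|x_{i,t}\|\ge cr^t$. The margin is uniform, so for small enough $\mu,\epsilon>0$ the vectors $q_{i,t}=g_{i,t}-\mu x_{i,t}$ satisfy
$$\|q_{i,t}\|^2<\big((1-\epsilon)L_i-\mu\big)\langle q_{i,t},x_{i,t}\rangle\qquad(t\ge t_0).$$
Define
$$f_{i,t}(x)=\begin{cases}\dfrac\mu2\|x\|^2+\dfrac{\langle q_{i,t},x\rangle^2}{2\langle q_{i,t},x_{i,t}\rangle},&t\ge t_0,\\[2ex]\dfrac\mu2\|x-x_{i,t}\|^2+\langle g_{i,t},x\rangle,&t<t_0.\end{cases}$$
Every Hessian lies between $\mu I$ and $(1-\epsilon)L_iI$, and $\nabla f_{i,t}(x_{i,t})=g_{i,t}$. By induction on $t$, the method run on these losses produces exactly the sequence $x_t$. ∎

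**Theorem III.6.** Let a linear method satisfy Assumption II.3.

1. Suppose that it is passive and $\inf a_{i,t}>0$. Under Assumption II.1,
$$R_T^d\le C(\delta_0+\mathcal P_T+\mathcal V_T)^2.$$
If every $f_t$ is also $\mu$-strongly convex, then
$$\mathcal E_T\le C(\delta_0+\mathcal P_T+\mathcal V_T),\qquad R_T^d\le C\sum_{t=0}^T\delta_t^2.$$
2. Suppose that it is periodic and not passive. Then there are strongly convex quadratic losses on $\mathbb R^4$, satisfying Assumption II.1, for which $\mathcal P_T+\mathcal V_T$ stays bounded while $\mathcal E_T$ and $R_T^d$ grow exponentially in $T$.

In particular, a periodic method with nonzero influences is safe if and only if it is passive.

*Proof.* Part 1 follows from Lemma III.4. We sum (10) and its square root over time, and use $R_T^d\le C\sum_t\|\tilde x_t\|^2$, which holds by smoothness. Part 2 follows from Lemma III.5, since $x_t^*=0$ and $g_t^*=0$ for $t\ge t_0$. For the last claim, applying (6) to a single impulse shows that passivity forces $a_{i,t}\ge0$. ∎

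**Remark III.7.** With strong convexity and bounded $\delta_t$, part 1 gives $R_T^d=O(1+\mathcal P_T+\mathcal V_T)$. Part 2 has two limits. First, its $\mu$ depends on the method, so an unsafe method may still work for one particular condition number. Second, its losses have changing Hessians, so their sup-norm gradient path-length is infinite. The converse therefore concerns the path-length of [2] and does not contradict the bound in [1].

## IV. Step Sizes for Gradient Tracking

On a fixed network, directed or not, the safe step sizes of Algorithm 1 are exactly those for which (4) satisfies (7). Since (4) is linear in $A$, they form a convex set. We now compute with this criterion. Except in Corollary IV.3, we take $L_i=L$. Let
$$\phi(z,\lambda)=\frac{\lambda(z-1)}{(z-\lambda)^2}.$$

**Theorem IV.1.** Let $W=\widetilde W$ be fixed and symmetric, let $A=\alpha I$, and put $s=-\lambda_{\min}(W)$. Algorithm 1 is safe if and only if
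$$\alpha L\le\begin{cases}2,&s\le1/3,\\[0.5ex] \dfrac{8(1+s)(1-s)^2}{s(3-s)^2},&s>1/3.\end{cases}$$

*Proof.* Here $\hat G=\alpha\phi(z,W)$. So (7) says that $-\operatorname{Re}\phi(z,\lambda)\le1/(\alpha L)$ for every eigenvalue $\lambda$. Put $q=|z-1|^2\in(0,4]$, $b=(1-\lambda)(3+\lambda)$ and $H(q)=|z-\lambda|^2=(1-\lambda)^2+\lambda q$. Expanding $(z-1)(\bar z-\lambda)^2$ gives
$$-\operatorname{Re}\phi(z,\lambda)=\frac{\lambda q(q-b)}{2H(q)^2}.$$
For $\lambda=1$, this equals $1/2$.

For $0\le\lambda<1$, the expression is positive only if $q>b$. There both $q/H$ and $(q-b)/H$ are nondecreasing. The maximum is thus attained at $q=4$, where it equals $2\lambda/(1+\lambda)^2\le1/2$.

For $\lambda=-\tau<0$, the expression is positive only if $q<b$, and $b\le4$. We have $H(0)=(1+\tau)^2$ and $H(b)=(1+\tau)(1-\tau)^2$. Moreover,
$$bH(q)=(b-q)H(0)+qH(b)\ge2\sqrt{q(b-q)H(0)H(b)},$$
with equality for some $q\in(0,b)$. Hence the maximum is
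$$\frac{\tau b^2}{8H(0)H(b)}=\frac\tau{8(1+\tau)}\Big(\frac{3-\tau}{1-\tau}\Big)^2.$$
This increases with $\tau$ and equals $1/2$ at $\tau=1/3$. ∎

For unequal step sizes, the safe set is long and thin. It extends to $2/L$ along the diagonal, but its width can be of order $\gamma/L$.

**Theorem IV.2.** Let $W=\widetilde W$ be fixed, symmetric and lazy. Let $\boldsymbol\alpha$ be the vector of step sizes, and let $\nu=\max_i|\alpha_i-\bar\alpha|$. Algorithm 1 is safe if
$$\frac{\bar\alpha L}2+\frac{4\nu L}\gamma\le1,$$
and only if
$$\frac{\bar\alpha L}2+\frac{L^2}{4n}\big\|(I+W)(I-W)^+\boldsymbol\alpha\big\|^2\le1,\tag{14}$$
where $^+$ denotes the pseudoinverse. In particular, all step sizes in $(0,\gamma/(5L)]^n$ are safe. If $W$ is circulant and $n\ge2$, some step sizes in $(0,6\gamma/L]^n$ are not.

*Proof.* Write $(zI-W)^{-1}=J/(z-1)+Q$, where $Q=(zI-W\Pi)^{-1}\Pi$. Then
$$\hat G=\frac{JAJ}{z-1}+JAQ+QWAJ+(z-1)QWAQ.\tag{15}$$
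On the unit circle, $\|Q\|\le1/\gamma$. Also $\|(z-1)Q\|\le2$, since $|z-1|\le2|z-\lambda|$ for $\lambda\in[0,1]$.

Split $A=\bar\alpha I+A'$. By the previous proof, the first part contributes at least $-\frac{\bar\alpha}2I$ to $\operatorname{He}\hat G$. Since $JA'J=0$, the second part contributes a matrix of norm at most $4\nu/\gamma$. This proves sufficiency.

For necessity, put $\xi=(I+W)(I-W)^+\boldsymbol\alpha/\sqrt n$, which is orthogonal to $\mathbf 1$. As $z\to1$ along the circle, (15) gives
$$\operatorname{He}\hat G\to-\frac{\bar\alpha}2J+\frac{\xi\mathbf 1^T+\mathbf 1\xi^T}{2\sqrt n}.$$
Thus (7) implies
$$\begin{pmatrix}1/L-\bar\alpha/2&\|\xi\|/2\\ \|\xi\|/2&1/L\end{pmatrix}\succeq0,$$
which gives (14).

A symmetric circulant $W$ has an eigenvector $v_i=\cos(2\pi ki/n)$ for the eigenvalue $\sigma$, with $v\perp\mathbf 1$ and $\|v\|^2\ge n/2$. The choice $\boldsymbol\alpha=(3\gamma/L)(\mathbf 1+v)$ makes the second term of (14) at least $9/8$. Nearby positive vectors also violate (14). ∎

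This sensitivity can be removed by matching the weights to the step sizes. The idea is similar to that of NIDS [10], and uses the Metropolis rule.

**Corollary IV.3.** Let $B$ be symmetric, stochastic and irreducible, with $B_{ii}\ge1/3$. Let each agent choose any $\alpha_i\in(0,2/L_i]$. Let $W$ be row stochastic with $W_{ij}=B_{ij}\min\{1,\alpha_i/\alpha_j\}$ for $j\ne i$, and let $\widetilde W=W^T$. Then Algorithm 1 is safe.

*Proof.* The matrix $WA$ is symmetric, and hence so is $M=A^{-1/2}WA^{1/2}$. Since $W_{ii}\ge1/3$, Gershgorin's theorem places the eigenvalues of $M$ in $[-1/3,1]$. From $WA=A\widetilde W$ we get $\hat G=A^{1/2}\phi(z,M)A^{1/2}$. The proof of Theorem IV.1 gives $\operatorname{He}\hat G\succeq-A/2\succeq-\Lambda$. ∎

We next allow directed and switching networks.

**Theorem IV.4.** Let Assumption II.4(i) hold and let $A=\alpha I$.

1. Algorithm 1 is safe if $\alpha L\le\gamma^2/2$. On some fixed symmetric networks, $\alpha L\le(4+o(1))\gamma^2$ is necessary as $\gamma\to0$.
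2. If every $W_t$ is lazy, Algorithm 1 is safe if $\alpha L\le\gamma^{3/2}/2$. The condition $\alpha L=O(\gamma^{3/2})$ is necessary on lazy directed rings. It is also necessary on some lazy symmetric networks of period two.

*Proof.* *Sufficiency.* The influences are equal, so we must show that $\sum_t\langle g_t,x_t\rangle\le\|g\|_{\ell_2}^2/L$ when $x_0=0$. Each $W_t$ commutes with $J$, so the components along and orthogonal to $\mathbf 1$ decouple. The first component performs gradient descent and contributes at most $\frac\alpha2\|Jg\|_{\ell_2}^2$.

It remains to treat inputs with $\mathbf 1^Tg_t=0$. For these, the two recursions give
$$\|x\|_{\ell_2}\le\frac\alpha\gamma\|y\|_{\ell_2},\qquad\|y\|_{\ell_2}\le\frac2\gamma\|g\|_{\ell_2}.$$
This proves sufficiency in part 1.

For lazy weights, put $\zeta_t=y_t-g_t$ and $r_t=(I-W_t)y_t$. Then $\zeta_0=0$ and $\zeta_{t+1}=\zeta_t-r_t$. Laziness gives $\|r_t\|^2\le\langle r_t,y_t\rangle$. The spectral gap gives $\langle r_t,y_t\rangle\ge\gamma\|y_t\|^2$. Using $2\langle r_t,g_t\rangle\le\frac12\|r_t\|^2+2\|g_t\|^2$, we obtain
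$$\|\zeta_{t+1}\|^2-\|\zeta_t\|^2=-2\langle r_t,y_t\rangle+2\langle r_t,g_t\rangle+\|r_t\|^2\le-\frac\gamma2\|y_t\|^2+2\|g_t\|^2.\tag{16}$$
Summing gives $\|y\|_{\ell_2}\le2\gamma^{-1/2}\|g\|_{\ell_2}$, which proves sufficiency in part 2.

*Necessity in part 1.* Apply Theorem IV.1 to two agents with $W=J-\sigma\Pi$.

*Necessity on directed rings.* Let $S$ be the cyclic shift, $W=(I+S)/2$ and $\vartheta=\pi/n$. Then $\sigma=\cos\vartheta$, so $\vartheta\sim\sqrt{2\gamma}$, and $\lambda=\sigma e^{\mathrm i\vartheta}$ is an eigenvalue. At $z=e^{\mathrm i(\vartheta-\gamma)}$ we have $z-1\sim\mathrm i\vartheta$ and $z-\lambda\sim(1-\mathrm i)\gamma$. Hence $\phi(z,\lambda)\sim-\vartheta/(2\gamma^2)$, and (7) requires $\alpha L\le(\sqrt2+o(1))\gamma^{3/2}$.

*Necessity on switching networks.* Let $n\ge4$ be even, $\vartheta=\pi/n$ and $\gamma=\vartheta^2$. Let $M_t$ average each agent $j$ with agent $j+(-1)^{j+t}$, modulo $n$. Set $W_t=\sigma M_t+\gamma J$. These matrices are symmetric and lazy, and $\|W_t-J\|=\sigma$.

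The vectors with entries $\mathbf p_j=e^{2\mathrm i\vartheta j}/\sqrt n$ and $\mathbf q_j=\mathrm i(-1)^j\mathbf p_j$ are orthonormal and orthogonal to $\mathbf 1$. Put $\mathbf m_t=\cos\vartheta\,\mathbf p+(-1)^t\sin\vartheta\,\mathbf q$. Direct substitution gives $M_t\mathbf p=\cos\vartheta\,\mathbf m_t$ and $M_t\mathbf q=(-1)^t\sin\vartheta\,\mathbf m_t$. So, on the span of $\mathbf p$ and $\mathbf q$, the matrix $M_t$ is the projection onto $\mathbf m_t$.

Use the input $g_t=\mathbf p-(-1)^t\mathbf q$, identifying $\mathbb C$ with $\mathbb R^2$. Let $Y_t=\langle\mathbf m_t,y_t\rangle$, $Z_t=\langle\mathbf m_t,x_t-\alpha y_t\rangle$ and $\chi=\sigma\cos2\vartheta$. Then
$$Y_{t+1}=\chi Y_t-2\sin\vartheta,\qquad Z_{t+1}=\chi Z_t-\alpha Y_{t+1},\qquad x_{t+1}=\sigma Z_t\mathbf m_t.$$
Since $1-\chi\sim3\vartheta^2$,
$$\lim_{t\to\infty}\langle g_t,x_t\rangle=\frac{2\alpha\sigma\sin\vartheta(\cos\vartheta+\sin\vartheta)}{(1-\chi)^2}\sim\frac{2\alpha}{9\gamma^{3/2}}.$$
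We have $\|g_t\|^2=2$. Applying (6) to long truncations of $g$ therefore requires $\alpha L\le(9+o(1))\gamma^{3/2}$. ∎

Step sizes of order $\gamma^{3/2}/L$ also give a correspondingly fast rate.

**Proposition IV.5.** In part 2 of Theorem IV.4, let $\alpha L\le\gamma^{3/2}/32$. If Assumption II.1 holds and every $f_t$ is $\mu$-strongly convex, then (10) holds with $\theta^2=1+\alpha\mu/(8n)$.

*Proof.* Since $\mu\le nL$, we have $\theta^2-1\le\gamma/256$. So Lemma III.3 applies with $\rho=1-\gamma/2$.

Consider a zero-sum input $g$ with $x_0=0$. Multiplying (16) by $\theta^{2t}$ and summing gives
$$\frac\gamma2N(y)\le2N(g)+\frac\gamma{128}\big(N(y)+N(g)\big),$$
so $N(y)\le5N(g)/\gamma$. Since $\theta\sigma\le1-\gamma/2$, we also have $N(x)\le(2\alpha/\gamma)^2N(y)$. Here $E=G\Pi$, and therefore
$$N(Eu)\le20\alpha^2\gamma^{-3}N(u)\le N(u)/(16L^2).$$

Let $\Sigma'=n\Sigma/\alpha$. By (1), $N(u)\le L\Sigma'$. By (2) with $w=w_t$, $\mu N(w)\le4\Sigma'+CN(\delta)$. Multiplying (9) by $n/\alpha$ gives
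$$\Sigma'\le\frac\mu{16}N(w)+\frac\alpha2N(u)+\sqrt{N(u)N(Eu)}+C\sqrt{(N(w)+N(u))N(\delta)}.$$
The first three terms total at most $(\frac14+\frac1{64}+\frac14)\Sigma'+CN(\delta)$. Hence $\Sigma'\le CN(\delta)$, and (10) follows as in Lemma III.4. ∎

For static losses, this is linear convergence with time constant $O(\kappa\gamma^{-3/2})$, where $\kappa=nL/\mu$. It holds on arbitrarily switching lazy networks.

Unequal step sizes and switching can each be tolerated by taking smaller steps. Their combination cannot.

**Theorem IV.6.** Let $n=2$, $\sigma\in(1/2,1)$ and $(\alpha_1-\alpha_2)/(\alpha_1+\alpha_2)>\gamma/\sigma$. There is a periodic, symmetric, lazy network with $\|W_t-J\|\le\sigma$ on which no positive multiple of $(\alpha_1,\alpha_2)$ is safe.

*Proof.* Let $W_t=J$ when $m$ divides $t$, and $W_t=J+\sigma\Pi$ otherwise. The impulse $g_0=(1,0)^T$ gives $y_0=g_0$, then $y_k=-\sigma^{k-1}\Pi g_0$ for $1\le k\le m$, and $y_k=0$ afterwards. By (5),
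$$4a_{1,0}=\alpha_1+\alpha_2-(\sigma+\dots+\sigma^{m-1})(\alpha_1-\alpha_2).$$
This is negative for large $m$, and rescaling the step sizes does not change its sign. So this impulse has $\mathcal Q(g)=a_{1,0}/L<0$, and part 2 of Theorem III.6 applies. ∎

## V. A Limit on All Linear Methods over Directed Networks

By Theorem IV.1, one algorithm with one step size is safe on every fixed, lazy, undirected network. We show that no linear time-invariant design achieves this on directed networks.

Call a method *network-oblivious* if $G_{t,s}=p_{t-s}(W)$, where the real polynomials $p_k$ do not depend on $W$ or $n$, and $\deg p_k\le\ell k$. This describes linear time-invariant methods with $\ell$ exchanges per round and any amount of memory.

We require Assumption II.3(a) for every doubly stochastic $W$ with $\|W-J\|<1$, with constants that may depend on $W$. All column sums of $p_k(W)$ equal $p_k(1)$. So all influences equal $\alpha/n$, where $\alpha=\lim_kp_k(1)>0$ is the effective step size.

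For $0<\lambda<1$, define the *bias* $\mathrm b(\lambda)=\sum_kp_k(\lambda)$. On the two-agent network $J+\lambda\Pi$, constant gradients $\pm1$ drive the agents to $\mp\mathrm b(\lambda)$ relative to their mean. An exact method has zero bias.

**Theorem V.1.** Suppose that a network-oblivious method is passive, with $L_i=L$, on every directed ring $W=\tau I+(1-\tau)S$ with $0<\tau<1$. Then
$$\mathrm b(\lambda)\ge\frac\alpha{2\ell}\cdot\frac{1+\lambda}{1-\lambda}-\frac1L\qquad(0<\lambda<1).\tag{17}$$
Consequently, for every $L>0$, every exact network-oblivious method has exponentially growing regret, with bounded $\mathcal P_T+\mathcal V_T$, on some directed ring.

*Proof.* Let $\lambda\ne1$ be an eigenvalue of one of the rings. Then $p_k(\lambda)$ decays geometrically. By (7) and the minimum principle,
$$\operatorname{Re}\Big(\frac1L+\sum_{k\ge1}p_k(\lambda)\zeta^k\Big)\ge0\qquad(|\zeta|<1).\tag{18}$$
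Carathéodory's coefficient bound for functions with nonnegative real part gives $|p_k(\lambda)|\le2/L$. Every point of the unit circle is a limit of such eigenvalues. Hence this bound and (18) hold for all $|\lambda|=1$.

The degree restriction makes $P_k(\xi,\eta)=\xi^{\ell k}p_k(\eta/\xi)$ a polynomial. It is bounded by $2r^{\ell k}/L$ on the torus $|\xi|=|\eta|=r$, and hence on the bidisc of radius $r$. So $\Phi=1/L+\sum_kP_k$ is holomorphic on the unit bidisc. By (18), $\operatorname{Re}\Phi\ge0$ on each such torus with $r<1$. The minimum principle, applied in each variable, gives $\operatorname{Re}\Phi\ge0$ on the whole bidisc.

Pass to the right half-plane through $X=\frac{1+\xi}{1-\xi}$ and $Y=\frac{1+\eta}{1-\eta}$, and write $\Psi(X,Y)=\Phi(\xi,\eta)$. Since $p_k(1)\to\alpha$, we have $\Phi(r,r)\sim\alpha/(\ell(1-r))$ as $r\uparrow1$. Equivalently, $\Psi(Z,Z)/Z\to\alpha/(2\ell)$ as $Z\to+\infty$.

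For real $0<Y<X<Z$, the function
$$\psi(w)=\operatorname{Re}\Psi\Big(X+(w-Y)\frac{Z-X}{Z-Y},\ w\Big)$$
is nonnegative and harmonic on $\operatorname{Re}w>0$. Harnack's inequality on the half-plane gives $\psi(Y)/Y\ge\psi(Z)/Z$. Here $\psi(Y)=\Psi(X,Y)$ and $\psi(Z)=\Psi(Z,Z)$. Letting $Z\to\infty$ yields $\Psi(X,Y)\ge\alpha Y/(2\ell)$.

For $\xi,\lambda\in(0,1)$ and $\eta=\lambda\xi$, this reads
$$\frac1L+\sum_kp_k(\lambda)\xi^{\ell k}\ge\frac\alpha{2\ell}\cdot\frac{1+\lambda\xi}{1-\lambda\xi}.$$
Letting $\xi\uparrow1$ proves (17). Its right side is positive for $\lambda$ near $1$. So an exact method fails to be passive on some ring, and Lemma III.5 applies. ∎

**Remark V.2.** The bound (17) is attained. Distributed gradient descent, $x_{t+1}=W(x_t-\alpha g_t)$, has $\ell=1$ and $p_k(\lambda)=\alpha\lambda^k$. Since $\|W\|\le1$, it satisfies $\operatorname{He}\hat G\succeq-\frac\alpha2I$, so it is passive for $\alpha\le2/L$. Its bias $\alpha\lambda/(1-\lambda)$ equals the right side of (17) at $\alpha=2/L$. Restricting attention to lazy directed networks does not avoid the impossibility, because the theorem can be applied to the polynomials $p_k((1+\lambda)/2)$.

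## VI. Distributed Tracking Examples

The following examples are worked analytically.

*The experiment of [1].* Ten sensors with under-determined least-squares losses communicate over a symmetric network with $\sigma=0.59$. Then $s\le0.59$, so the threshold of Theorem IV.1 is at least
$$\frac{8(1.59)(0.41)^2}{0.59\,(2.41)^2}>0.62.$$
The step size $1/(2L)$, which was observed to work in [1], therefore has a horizon-free guarantee. This holds on every symmetric network with that mixing rate, for every condition number, and also when the observation matrices change over time.

*One cautious agent.* Take the undirected ring $W=\frac12I+\frac14(S+S^T)$ with $n\ge15$, for which $\gamma=\sin^2(\pi/n)\le\pi^2/n^2$. The common step size $1/L$ is safe. Suppose that one agent lowers its step size by $\nu$. Projecting onto the cosine eigenvector centered at that agent shows that the second term of (14) is at least $\nu^2L^2/(2n^2\gamma^2)$. This exceeds $1$ when $\nu\ge14/(nL)$. So a single agent that reduces its step size by the fraction $14/n$ makes exponential regret possible.

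*The same effect with static losses.* Take two agents with $W=J+\sigma\Pi$, step sizes $(\alpha,0)$, and losses $f_1(x)=\beta x$ and $f_2(x)=\frac L2x^2-\beta x$. Since $y_{1,t}+y_{2,t}=Lx_{2,t}$, the iteration is linear in $(x_{1,t},x_{2,t},y_{1,t})$. Every initial state is possible, because $y_{1,0}=\beta$. The characteristic polynomial is
$$(z-1)(z-\sigma)^2+\tfrac14\alpha L\gamma^2z.$$
By Vieta's formulas, its roots satisfy
$$\prod_{j<k}(1-z_jz_k)=\gamma^2\big(1-\sigma^2-\alpha L/4\big).$$
This product is nonnegative if all roots lie in the closed unit disc. Hence the iteration diverges from some initial state when $\alpha L>4(1-\sigma^2)$. For $\sigma=0.9$, the step sizes $(1/L,1/L)$ give convergence, while $(1/L,0)$ can give divergence. All path-lengths vanish here, including the sup-norm one.

## VII. CONCLUSIONS

We showed that, for periodic linear distributed methods, a horizon-free guarantee for all condition numbers is equivalent to one passivity inequality. When the inequality fails, the regret can grow exponentially. This determines the safe step sizes of online gradient tracking, explains the large steps observed in [1], and shows that exact linear time-invariant methods must be tuned to the network when it is directed. We have not optimized the constants in the regret bounds, and the largest safe step size need not minimize them. The exact threshold for one fixed condition number, and the corresponding theory for nonlinear methods, remain open.

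## REFERENCES

[1] Y. Zhang, R. J. Ravier, M. M. Zavlanos, and V. Tarokh, "A distributed online convex optimization algorithm with improved dynamic regret," arXiv:1911.05050, 2019.

[2] Y. Zhang, R. J. Ravier, V. Tarokh, and M. M. Zavlanos, "Distributed online convex optimization with improved dynamic regret," arXiv:1911.05127, 2019.

[3] S. Shahrampour and A. Jadbabaie, "Distributed online optimization in dynamic environments using mirror descent," *IEEE Trans. Autom. Control*, 2018.

[4] A. Mokhtari, S. Shahrampour, A. Jadbabaie, and A. Ribeiro, "Online optimization in dynamic environments: Improved regret rates for strongly convex problems," in *Proc. IEEE CDC*, 2016.

[5] S. D. Sharma and K. Rajawat, "Optimized gradient tracking for decentralized online learning," arXiv:2306.06375, 2023.

[6] N. Eshraghi and B. Liang, "Improving dynamic regret in distributed online mirror descent using primal and dual information," arXiv:2112.03504, 2021.

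[7] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, 2017.

[8] G. Qu and N. Li, "Harnessing smoothness to accelerate distributed optimization," *IEEE Trans. Control Netw. Syst.*, 2018.

[9] S. Pu, W. Shi, J. Xu, and A. Nedić, "A push-pull gradient method for distributed optimization in networks," in *Proc. IEEE CDC*, 2018.

[10] Z. Li, W. Shi, and M. Yan, "A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates," *IEEE Trans. Signal Process.*, 2019.

[11] S. A. Alghunaim, E. K. Ryu, K. Yuan, and A. H. Sayed, "Decentralized proximal gradient algorithms with linear convergence rates," *IEEE Trans. Autom. Control*, 2021.

[12] A. Koloskova, T. Lin, and S. U. Stich, "An improved analysis of gradient tracking for decentralized machine learning," in *Proc. NeurIPS*, 2021.

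[13] S. A. Alghunaim, H. Cai, and A. H. Sayed, "On the spectral dependence of decentralized stochastic gradient tracking," arXiv:2611.07958, 2026.

[14] A. Nedić, A. Olshevsky, W. Shi, and C. A. Uribe, "Geometrically convergent distributed optimization with uncoordinated step-sizes," in *Proc. American Control Conference*, 2017.

[15] G. Malaspina, D. Jakovetić, and N. Krejić, "Linear convergence rate analysis of a class of exact first-order distributed methods for weight-balanced time-varying networks and uncoordinated step sizes," arXiv:2007.08837, 2020.

[16] S. A. Alghunaim, "Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis," arXiv:2608.16271, 2026.

[17] F. Wang, Y. He, S. Alghunaim, and K. Yuan, "On the limits of stochastic push-pull over time-varying digraphs," arXiv:2610.32422, 2026.

[18] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, 2016.

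[19] A. Sundararajan, B. Van Scoy, and L. Lessard, "Analysis and design of first-order distributed optimization algorithms over time-varying graphs," arXiv:1907.05448, 2019.

[20] T. Hatanaka, N. Chopra, T. Ishizaki, and N. Li, "Passivity-based distributed optimization with communication delays using PI consensus algorithm," *IEEE Trans. Autom. Control*, 2018.

[21] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Systems, Estimation, and Control*, 1993.

[22] J. S. Shamma, "Robust stability with time-varying structured uncertainty," *IEEE Trans. Autom. Control*, 1994.

[23] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," arXiv:2003.02400, 2020.

[24] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

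[25] M. Abate, "The Julia–Wolff–Carathéodory theorem in polydisks," *J. Anal. Math.*, 1998.
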